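# Giving Every Queue Its Own Backlog Budget in Networks Serving Heterogeneous Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study networks in which inelastic flows with strict priority share links with elastic flows that maximize a concave utility of their average rates. For i.i.d. arrivals, the algorithm of Li, Eryilmaz, Ying, and Shroff has mean-square rate error $O(1/K)$ and backlog $O(K)$, with one parameter $K$ governing all queues. We instead give a separate budget to the priority backlog and to the total backlog of every link. The budgets may differ by arbitrary factors, provided each covers one slot of traffic. For utilities with Lipschitz derivatives, we design an online algorithm with the following guarantee on every arrival sequence for which the budgets can be met. Each queue stays within a factor $C$ of its own budget, and the long-run utility is at least that of every clairvoyant policy that meets the budgets and has limiting average rates. No spare capacity or statistical model is needed. The factor $C$ is bounded in terms of the numbers of links and elastic flows alone, whatever the budget ratios and the utilities. It is doubly exponential in the number of links, and we prove that this growth is unavoidable for every online policy.**

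***Index Terms*—Competitive analysis, congestion control, inelastic traffic, load balancing, strict priority, utility maximization.**

## I. Introduction

Queue-length-based control is a standard way to maximize utility in a communication network [2], [3]. Backlogs serve as prices, and one parameter trades optimality against delay. Li, Eryilmaz, Ying, and Shroff [1] brought this method to networks in which inelastic traffic is balanced over several routes and served ahead of elastic traffic. Their main result [1, Proposition 3] assumes i.i.d. arrivals of finite variance, spare capacity, and an elastic routing matrix of full row rank. It gives mean-square rate error $O(1/K)$ with backlog $O(K)$. Other work reduces the backlog to logarithmic or polylogarithmic order under further conditions [4], [5], and to a constant when nothing is random [6].

However, one parameter cannot express heterogeneous requirements. A voice queue may have to stay short while a bulk queue on the same link is allowed to be very long. In [1], raising $K$ for the sake of the elastic flows can raise the inelastic backlog in proportion. The virtual-queue remedy proposed there gives up a fixed fraction of capacity. Moreover, real-time traffic is seldom i.i.d.

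For arbitrary traffic, Neely [7] comes within a tunable gap of a policy that has finite lookahead. Liang and Modiano [8] close the gap when the benchmark balances its queues in every window of a given length. Against a benchmark with bounded peak backlog, they obtain sublinear regret and backlog. Awerbuch, Brinkmann, and Scheideler [9] obtain near-optimal throughput with enlarged buffers. Bounded queues at critical load are known for a single destination [10] and for fixed traffic [11]. Fluctuation bounds for weighted MaxWeight appear in [12], with a constant that may depend on the weights. None of these results bounds each queue by its own budget, uniformly in the ratios between the budgets.

Our contributions are the following.

- We give an algorithm that keeps every queue within a fixed factor of its own budget and loses no utility against clairvoyant policies that meet the budgets (Proposition 1). The factor is uniform over budget vectors, arrival sequences, and concave utilities with Lipschitz derivatives.
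- We show that, for a fixed number of elastic flows, the best such factor for networks with $L$ links is $2^{2^{\Theta(L)}}$ (Propositions 1 and 5). This growth comes from the heterogeneity of the budgets. With a bounded number of distinct budgets, $2^{\mathrm{poly}(L)}$ suffices.
- For i.i.d. arrivals, the same algorithm recovers the $O(1/K)$ and $O(K)$ orders for the average rates without the rank assumption. With the rank assumption, positive optimal rates, and an exponential moment, the gap is exponentially small (Proposition 2).
- We extend the analysis to the smooth controller of [1] and, for per-class budgets, to store-and-forward networks.

Several ingredients are borrowed. Arguments over a hierarchy of faces appear in the study of the perceptron and related greedy dynamics [13], [14], [15], and in [12]. Our rounding of marginal utilities is the decomposition of Frank and Tardos [16]. Linearizing at the running average follows the gradient method of [3]. The main new tools are a Lyapunov function whose constants do not depend on the weights, and the recursive traffic pattern in the lower bound.

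Section II gives the model, Section III the algorithm and its guarantees, and Section IV the extensions. Section V states the lower bound, and Section VI concludes.

## II. System Model and Objectives

We use the slotted model of [1]. The network is a directed graph with $L$ links, parallel links being allowed. Link $l$ has capacity $c_l$. Every flow has a finite nonempty set of loop-free routes and may divide its traffic among them. We write $|\cdot|$ for the maximum norm.

*Inelastic Flow:* Flow $f$ generates $A_f[t]\ge0$ packets in slot $t$, all of which must be injected in that slot. Let $\hat A[t]=\sum_fA_f[t]$, and let $z_l[t]$ be the inelastic traffic injected on routes through $l$.

*Elastic Flow:* There are $E\ge1$ elastic flows. Flow $e$ injects $x_e[t]\in[0,M]$ packets, where $M>\max_lc_l$. Let $y_l[t]$ be the elastic traffic injected on routes through $l$. Put $\bar x[T]=\frac1T\sum_{t<T}x[t]$, $\bar x[0]=0$, and $U(x)=\sum_eU_e(x_e)$.

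*Assumption 1:* Each $U_e$ is concave and nondecreasing on $[0,M]$ and has a Lipschitz derivative there.

*Queueing Architecture and Evolution:* Let $w_l$ and $p_l$ be the inelastic backlog and the total backlog of link $l$. Both start at zero. Under strict priority, the link-centric model gives
$$
w_l[t+1]=(w_l[t]+z_l[t]-c_l)^+,\qquad p_l[t+1]=(p_l[t]+y_l[t]+z_l[t]-c_l)^+. \tag{1}
$$
We collect these $n=2L$ queues in a vector $Q=(w,p)$.

*Definition 1 (Budgets):* A budget vector $b$ assigns $D_l$ to $w_l$ and $B_l$ to $p_l$. A policy *meets* $b$ on an arrival sequence if $Q_j[t]\le b_j$ for all $j$ and $t$. A policy may know the whole sequence in advance unless we call it causal.

*Assumption 2:* Every budget is at least $EM$ and at least $\sup_t\hat A[t]$.

To see why separate budgets matter, let an inelastic flow of rate 2 choose between a private link of capacity 1 and a link of capacity 2 that it shares with an elastic flow. The even split is optimal and needs no buffer. At the equilibrium of the algorithm in [1], however, both links hold $KU'(1)$ packets, and those on the private link are all inelastic.

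Our aim is a causal policy that meets $Cb$ and matches the utility of every policy meeting $b$, with $C$ independent of the size of the budgets.

## III. Joint Congestion Control and Load Balancing

### A. Arbitrary Arrivals

Let $s_1<\dots<s_m$ be the distinct budget values. The $n_i$ queues with budget $s_i$ form *tier* $i$. Put
$$
d=n+E,\qquad P=\prod_{i=1}^m(n_i+1)\le\min\{2^n,(n+1)^m\},
$$
$$
\kappa=d^{2Pd},\quad\Theta=2d^5\kappa^2,\quad\Gamma=\Theta^P,\quad N=4\Gamma,\quad\bar\tau=6N^{E^2+E}.
$$

The algorithm converts a vector $u\in\mathbb R^E$ of marginal utilities into bounded thresholds, following [16]. Start from $r_1=u$. While $r_k\ne0$, Dirichlet's approximation theorem gives an integer $1\le q_k\le N^E$ and a vector $v_k\in\mathbb Z^E$ with
$$
\big|\,q_kr_k/|r_k|-v_k\big|<1/N .
$$
Set $\varepsilon_k=|r_k|/q_k$ and $r_{k+1}=r_k-\varepsilon_kv_k$. Zero coordinates and coordinates of largest modulus are matched exactly. Hence $|v_k|=q_k$, and the process stops after $\ell\le E$ steps. Define
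$$
\theta_\ell=3N,\qquad\theta_k=Nq_{k+1}\theta_{k+1},\qquad\tau(u)=\sum_{k\le\ell}\theta_kv_k,\qquad\tau(0)=0 .
$$

**Joint Congestion Control and Load-Balancing Algorithm with Budgets:**

- *Prices.* Each queue has price $\lambda_j[t]=Q_j[t]/b_j$. We write $\lambda=(\omega,\pi)$, so that $\omega_l=w_l/D_l$ and $\pi_l=p_l/B_l$.
- *Load balancing.* Each inelastic flow sends its arrivals on a route $R$ that minimizes $\sum_{l\in R}(\omega_l[t]+\pi_l[t])$.
- *Congestion controller.* Elastic flow $e$ finds a route $R$ that minimizes $\sum_{l\in R}\pi_l[t]$. It injects $M$ packets there if this sum is less than $\tau_e[t]$, and nothing otherwise.
- *Threshold update.* In the *epoch* $k^2\le t<(k+1)^2$, set $u[t]=\nabla U(\bar x[k^2])$ and $\tau[t]=\tau(u[t])$.

*Remark:* In each slot, a source needs only the prices on its own routes. The threshold update needs a coordinator, but it runs only $O(\sqrt T)$ times in $T$ slots.

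*Proposition 1:* Let Assumptions 1 and 2 hold, and fix any arrival sequence on which some policy meets $b$.

(a) The algorithm meets $C_0b$, where $C_0=(2\Gamma)^m\bar\tau=2^{O(P^2d^4)}$.

(b) For every policy that meets $b$ and whose average elastic rates converge to a vector $\xi$,
$$
\liminf_{T\to\infty}U(\bar x[T])\ge U(\xi).
$$

*Proof:* See Appendix A. ∎

*Remark:* Since $P\le4^L$, the factor is bounded in terms of $L$ and $E$ alone. In particular, the $B_l$ can be raised without limit to gain utility while the inelastic backlog stays below a fixed multiple of $D_l$. With one budget per class, $P\le(L+1)^2$.

*Remark:* With more priority classes, the backlog of the $k$ highest classes on a link also obeys a recursion of the form (1). Appendix A uses only the fact that each route of each flow loads a fixed set of queues. Proposition 1 therefore holds with a budget for each such backlog, with $n$ equal to $L$ times the number of classes.

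### B. Stochastic Model

We now return to the setting of [1]. Arrivals may be unbounded, and Assumption 2 is not imposed.

*Assumption 3:* The vectors $A[t]$ are i.i.d. with mean $a$ and finite second moments. Some split of $a$ over the routes has $z_l<c_l$ for all $l$.

The fluid problem maximizes $U(x)$ over constant route rates that carry $a$ and satisfy $y+z\le c$. Let $U^*$ be its value, and let stars mark an optimal solution. Define
$$
\mathcal G=\limsup_{T\to\infty}\big(U^*-\mathbb E\,U(\bar x[T])\big).
$$

*Proposition 2:* Let Assumptions 1 and 3 hold. Run the algorithm with $D_l=D$ and $B_l=B$, where $B\ge D\ge EM$. There are constants $C,\gamma>0$, independent of $D$ and $B$, such that
$$
p_l[t]-w_l[t]\le CB\ \text{ for all }t,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,w_l[t]\le CD,
$$
and the following hold.

(i) $\mathcal G\le C/D$.

(ii) If $\hat A$ has an exponential moment and $z_l^*<c_l$ for all $l$, then $\mathcal G\le C(e^{-\gamma D}+1/B)$.

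(iii) Suppose $\hat A$ has an exponential moment, each elastic flow has one route, the elastic routing matrix has full row rank, and all $x_e^*>0$. Then $\mathcal G\le Ce^{-\gamma D}$.

If $U$ is strongly concave, the same bounds hold for $\limsup_T\mathbb E|\bar x[T]-x^*|^2$.

*Proof:* See Appendix B. ∎

*Remark:* A gap of $1/K$ thus costs inelastic backlog $O(\log K)$ in case (ii), and total backlog $O(\log K)$ in case (iii). Logarithmic orders are known for other algorithms [4], [5]. The point here is that the worst-case guarantee does not sacrifice them. These bounds concern the average rates, on which the objective of [1] is defined, whereas [1] also bounds the rates slot by slot.

For a utility such as $\log x$, replace $U_e$ below some level smaller than $x_e^*$ by its second-order Taylor polynomial at that level. Then Assumption 1 holds and $x^*$ is unchanged, so the bounds on the rate error apply.

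## IV. Extension of the Algorithm

### A. Smooth Congestion Control

The coordinator can be removed at the cost of a small gap. Fix $V\ge1$, and let $q_e[t]$ be the price of the cheapest route of elastic flow $e$. The flow injects on that route the amount
$$
x_e[t]=\arg\max_{0\le x\le M}\{VU_e(x)-q_e[t]x\}. \tag{2}
$$
When all $B_l=B$, this is the controller of [1] with $K=VB$.

*Proposition 3:* Let Assumptions 1 and 2 hold, let $U$ be strongly concave, and let a policy with elastic rates $x^\circ[t]$ meet $b$. With controller (2), the algorithm meets $CVb$, and for all $T\geq1$,
$$
\frac1T\sum_{t<T}U(x[t])\ge\frac1T\sum_{t<T}U(x^\circ[t])-\frac C{V^2}-\frac{Cs_m}{VT}.
$$
Here $C$ depends only on $L$, $E$, and $U$.

*Proof:* See the end of Appendix A. ∎

### B. Store-and-Forward Operation

Suppose now that a packet served in slot $t$ reaches its next link in slot $t+1$. The algorithm keeps (1) as counters. Each link serves inelastic traffic first. Within a class, it prefers traffic that has made fewer hops. This is the nearest-to-origin rule, and the argument below adapts [17] to two classes.

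*Proposition 4:* Suppose the counters satisfy $w_l\le W$ and $p_l\le W'$ at all times, where $W'\ge W\ge\max_lc_l$. Then the network holds at most $C_LW$ inelastic packets and $C_LW'$ packets in all, where $C_L$ depends only on $L$. Conversely, if a store-and-forward policy never holds more than $D$ inelastic packets and $B$ packets in all, its counters satisfy $w_l\le D$ and $p_l\le B$.

*Proof:* Give rank $k$ to inelastic traffic at its $k$th hop, and rank $L+k$ to elastic traffic at its $k$th hop. Let $\Lambda_k$ be the supremum over time of the backlog of rank at most $k$, so that $\Lambda_0=0$.

Fix a link $l$ and a slot $t$. Let $s\le t$ be the last slot in which $l$ served less than $c_l$ of such traffic, with $s=-1$ if there is none. That slot cleared all such traffic from $l$. Any that reaches $l$ afterwards, up to the end of slot $t$, was either injected in slots $s,\dots,t$ or had lower rank at the start of slot $s$.

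By (1), the first kind amounts to at most $c_l(t-s+1)+W_k$, where $W_k=W$ for $k\le L$ and $W_k=W'$ otherwise. The link serves $c_l(t-s)$ of this traffic in slots $s+1,\dots,t$. Hence $\Lambda_k\le L(\Lambda_{k-1}+2W_k)$, which gives the first claim.

For the converse, traffic injected for link $l$ during an interval has either crossed $l$ in that interval or is still in the network at its end. ∎

Thus, for per-class budgets, Proposition 1 holds with physical backlogs on both sides and a larger factor.

## V. Necessity of the Doubly Exponential Factor

*Proposition 5:* For every $m\ge2$ there is a network with $3m+3$ links and one elastic flow, of utility $U(x)=x$, with the following property. For every $0<C<\frac16\,2^{2^{m-2}}$ there is a budget vector $b$ such that no causal policy both meets $Cb$ and satisfies Proposition 1(b) on every arrival sequence that obeys Assumption 2 and on which $b$ can be met.

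*Proof:* See Appendix C. ∎

*Remark:* A queue with a small budget must balance over short periods. It therefore couples two routing choices into one choice with a new exchange rate between the remaining queues. Each further budget scale squares the number of exchange rates that the traffic can present, and a causal policy needs buffer space for each rate. A similar squaring occurs in multistage integer programs [18]. The construction uses exponentially many inelastic flows, a number on which $C_0$ does not depend.

## VI. Conclusion

We have shown that the priority backlog and the total backlog of every link can be given separate budgets. Under Assumptions 1 and 2, an online algorithm respects all of them up to a uniform factor and loses no long-run utility. The best such factor is doubly exponential in the number of links.

Three questions remain. 1) Our constants are far too large to guide a deployment, and it would be useful to identify topologies with small factors. 2) We do not know whether exact optimality is possible without a coordinator. 3) Proposition 4 bounds physical backlog but gives no deadline for each packet.

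## Appendix A: Proofs of Propositions 1 and 3

We work with points $(\lambda,u)\in\mathbb R^n\times\mathbb R^E$. Let $\mathcal H_0$ be the set of linear forms on this space with coefficients in $\{0,\pm1\}$. Call $u$ *$\rho$-separated* if, for every $g\in\mathbb Z^E$ with $|g|\le\kappa$, either $g\cdot u=0$ or $|g\cdot u|\ge\Gamma\rho$.

The first lemma gives a nearly quadratic Lyapunov function. Its slope $\hat\lambda$ takes no strict side of a comparison unless all nearby points take the same side.

*Lemma 1:* Give tier $i$ any weight $s_i$, where $0<s_1\le\dots\le s_m$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm on $\mathbb R^n$ with these weights. Let $\rho>0$, and let $u$ be $\rho$-separated. There is a function $\Phi$ on $\mathbb R^n$ such that every $\mu$ has a vector $\hat\lambda$ with the following properties.

- (P1) $\|\mu\|^2\le2\Phi(\mu)\le\|\mu\|^2+\Gamma\rho^2s_m$.
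- (P2) $\Phi(\mu)-\Phi(\mu')\le\langle\hat\lambda,\mu-\mu'\rangle$ for all $\mu'$.
- (P3) $|\hat\lambda-\mu|\le\Gamma\rho$.
- (P4) If $h\in\mathcal H_0$ and $h(\hat\lambda,u)>0$, then $h>0$ at every point within distance $\rho$ of $(\mu,u)$ in the maximum norm.

*Proof:* By scaling, take $\rho=1$.

*Step 1: A finite family of subspaces.* Let $V_i$ be spanned by the coordinates in tiers $1,\dots,i$, so that $V_0=\{0\}$ and $V_m=\{u=0\}$. Put $K_0=1$ and $K_i=(dK_{i-1})^{n_i+1}$. For $i\ge1$, let $\mathcal H_i$ consist of the integer forms that vanish on $V_i$ and have coefficients of modulus at most $K_i$. Let $\mathcal S$ be the family of subspaces cut out by subsets of $\bigcup_i\mathcal H_i$. It includes the whole space.

The family is closed under intersection with $\ker h$ for $h\in\mathcal H_0$, and hence with $V_i$. It is also closed under $S\mapsto S+V_i$. Indeed, suppose $S$ is cut out by forms in $\mathcal H_{i-1},\dots,\mathcal H_m$. Eliminating the tier-$i$ variables from the forms in $\mathcal H_{i-1}$ gives forms whose coefficients are minors of order at most $n_i+1$. So $S+V_i$ is cut out by forms in $\mathcal H_i,\dots,\mathcal H_m$. Apply this for $i=1,2,\dots$ in turn.

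Since $d^2K_i\le(d^2K_{i-1})^{n_i+1}$, we have $d^2K_m\le d^{2P}$. Every minor of a matrix of these forms therefore has modulus at most $(dK_m)^d\le\kappa$. Cramer's rule gives two facts for $S\in\mathcal S$.

- (F1) $S$ has a basis of integer vectors with entries of modulus at most $\kappa$.
- (F2) If $h\in\mathcal H_0$ vanishes on $S\cap V_m$, then $qh=g\cdot u$ on $S$, for an integer $1\le q\le\kappa$ and an integer vector $g$ with $|g|\le\kappa$.

*Step 2: The function.* For $S\in\mathcal S$, define
$$
k_i(S)=n_i-\dim(S\cap V_i)+\dim(S\cap V_{i-1})\in\{0,\dots,n_i\}.
$$
Read these numbers as digits with place values $P_i=\prod_{j<i}(n_j+1)$, and put
$$
I_i(S)=\sum_{j\ge i}k_j(S)P_j,\qquad c_S=\sum_is_i\Theta^{I_i(S)},
$$
$$
2\Phi(\mu)=\max_{S\in\mathcal S}\ \max_{\lambda:(\lambda,u)\in S}\big\{\|\mu\|^2-\|\lambda-\mu\|^2+c_S\big\}. \tag{3}
$$
Let $(S,\hat\lambda)$ attain the maximum, and write $I=I_1(S)\le P-1$. The whole space is admissible, and $0<c_S\le\Gamma s_m$, which gives (P1). The expression in braces is affine in $\mu$, with linear part $2\langle\lambda,\mu\rangle$, which gives (P2).

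*Step 3: Each tier moves little.* Let $\delta=\hat\lambda-\mu$, and fix $i$. The subspace $S'=S+V_i$ has the same digits as $S$ above tier $i$. Indeed, $S'\cap V_j=(S\cap V_j)+V_i$ for $j\ge i$. It contains $(\lambda',u)$, where $\lambda'$ agrees with $\mu$ on tiers $1,\dots,i$ and with $\hat\lambda$ elsewhere. By maximality, every coordinate $j$ in tier $i$ satisfies
$$
s_i\delta_j^2\le c_S-c_{S'}\le ms_i\Theta^I .
$$
Thus $|\delta|\le\sqrt m\,\Theta^{I/2}$, whatever the weights. This proves (P3).

*Step 4: Signs.* Suppose (P4) fails for $h$. Then
$$
0<h(\hat\lambda,u)\le d(|\delta|+1)\le r:=d^2\Theta^{I/2}.
$$
If $h$ vanishes on $S\cap V_m$, then (F2) gives $0<|g\cdot u|\le\kappa r<\Gamma$, contrary to separation.

Otherwise, let $i$ be least such that $h$ does not vanish on $S\cap V_i$. By (F1), there is an integer vector $v\in S\cap V_i$ with $|v|\le\kappa$ and $|h(v)|\ge1$. Move from $(\hat\lambda,u)$ along $v$ to a point $(\lambda'',u)$ of $S''=S\cap\ker h$. The vector $\hat\lambda$ is the orthogonal projection of $\mu$ on the slice of $S$ at $u$, so
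$$
\|\lambda''-\mu\|^2-\|\hat\lambda-\mu\|^2=\|\lambda''-\hat\lambda\|^2\le s_id\kappa^2r^2=s_id^5\kappa^2\Theta^I .
$$
Passing from $S$ to $S''$ raises $k_i$ by one and leaves the other digits unchanged. Since $I_i(S)\le I\le I_i(S)+P_i-1$,
$$
c_{S''}-c_S\ge s_i\big(\Theta^{I_i(S)+P_i}-\Theta^{I_i(S)}\big)\ge s_i(\Theta-1)\Theta^I .
$$
As $\Theta-1>d^5\kappa^2$, the pair $(S'',\lambda'')$ gives a larger value in (3). This is a contradiction. ∎

The second lemma writes any marginal utility as a nonnegative combination of separated vectors near the thresholds.

*Lemma 2:* For every $u$, we have $|\tau(u)|\le\bar\tau$ and $u=\sum_{k\le\ell}\alpha_ku^{(k)}$, where $\alpha_k\ge0$, $\sum_k\alpha_k\le|u|$, and $|u^{(k)}|\le\bar\tau$. Each $u^{(k)}$ is $\rho_k$-separated and satisfies $|\tau(u)-u^{(k)}|\le\rho_k$, for some $\rho_k\in[3,\bar\tau]$.

*Proof:* The case $u=0$ is trivial. Put $u^{(k)}=\sum_{j\le k}\theta_jv_j$ and $\rho_k=2\theta_k/N$. Then
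$$
\sum_{j>k}\theta_j|v_j|=\sum_{k\le j<\ell}\theta_j/N\le\rho_k .
$$
Together with $\theta_1\le3N^{E^2}$, this gives all the size bounds.

Let $g$ be an integer vector with $|g|\le\kappa$ and $g\cdot u^{(k)}\ne0$. Let $j\le k$ be the first index with $g\cdot v_j\ne0$. Then
$$
|g\cdot u^{(k)}|\ge\theta_j-E\kappa\rho_j\ge\theta_j/2\ge\Gamma\rho_k .
$$

Finally, $\varepsilon_{k+1}q_{k+1}=|r_{k+1}|\le\varepsilon_k/N$, so $\varepsilon_k/\theta_k$ is nonincreasing in $k$. Take $\alpha_k=\varepsilon_k/\theta_k-\varepsilon_{k+1}/\theta_{k+1}$, omitting the last term when $k=\ell$. Then $\sum_k\alpha_ku^{(k)}=\sum_k\varepsilon_kv_k=u$ and $\sum_k\alpha_k=\varepsilon_1/\theta_1\le|u|$. ∎

We now compare the algorithm with another policy on the same arrivals, marked by $\circ$. Let $\sigma[t]\ge0$ be the vector of unused service in (1), so that $\sigma_j[t]Q_j[t+1]=0$. Write $\Delta$ for the change over slot $t$. For any $\hat\lambda=(\hat\omega,\hat\pi)$,
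$$
\hat\lambda\cdot\Delta(Q-Q^\circ)=(\hat\omega+\hat\pi)\cdot(z-z^\circ)+\hat\pi\cdot(y-y^\circ)+\hat\lambda\cdot(\sigma-\sigma^\circ). \tag{4}
$$

*Lemma 3:* Suppose that every $h\in\mathcal H_0$ which is positive at $(\hat\lambda,u)$ is also positive at $(\lambda[t],\tau[t])$ and at $(\lambda[t+1],\tau[t])$. Then $\hat\lambda\ge0$, the first and third terms on the right of (4) are nonpositive, and the second is at most $u\cdot(x[t]-x^\circ[t])$.

*Proof:* Applying the hypothesis to the forms $\pm\lambda_j$ shows that $\hat\lambda_j\ge0$, and that $\hat\lambda_j>0$ implies $\sigma_j=0$. This settles the third term.

Associate a form with each option of each flow. An inelastic route has the form $\sum_{l\in R}(\omega_l+\pi_l)$. An elastic route has $\sum_{l\in R}\pi_l-u_e$, and not sending has the form $0$. The difference between two options of one flow lies in $\mathcal H_0$.

The algorithm chooses an option of least value at $(\lambda[t],\tau[t])$. By the hypothesis, that option also has least value at $(\hat\lambda,u)$. The other policy uses a mixture of the same options. Summing over the inelastic flows, and then over the elastic flows, gives the remaining two claims. ∎

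*Proof of Proposition 1(a):* Let $Q^\circ$ meet $b$. By Assumption 2, $|\lambda[t+1]-\lambda[t]|\le2$.

Put $C^{(m+1)}=\bar\tau$ and $C^{(i)}=2\Gamma C^{(i+1)}$. We show by downward induction on $i$ that the prices in tiers $i,\dots,m$ never exceed $C^{(i)}$. Suppose this holds for $i+1$, which is vacuous when $i=m$.

Apply Lemma 1 with $u=0$, $\rho=C^{(i+1)}$, and weight $\min\{s_j,s_i\}$ on tier $j$. Let $\mu_j[t]=(Q_j[t]-Q_j^\circ[t])/b_j$ in tiers $1,\dots,i$, and let $\mu_j[t]=0$ elsewhere. Take the vector $\hat\lambda$ belonging to $\mu[t+1]$.

Applying (P4) to the forms $\pm\lambda_j$ at the point $(\mu[t+1],0)$ shows that $\hat\lambda$ vanishes above tier $i$. Both $(\lambda[t],\tau[t])$ and $(\lambda[t+1],\tau[t])$ lie within $\rho$ of that point. Hence (P2), (P4), and Lemma 3 give
$$
\Phi(\mu[t+1])-\Phi(\mu[t])\le\hat\lambda\cdot\Delta(Q-Q^\circ)\le0 .
$$
By (P1), every $j$ in tier $i$ satisfies $s_i\mu_j[t]^2\le2\Phi(0)\le\Gamma\rho^2s_i$. So $\lambda_j[t]\le1+\sqrt\Gamma\rho\le C^{(i)}$, which completes the induction. Finally, $C^{(1)}=C_0$. ∎

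*Proof of Proposition 1(b):* Use the budgets as weights, and let $\mu_j=(Q_j-Q_j^\circ)/b_j$ for all $j$. Fix an epoch and decompose its vector $u[t]$ by Lemma 2. Let $\Phi_k$ be the function of Lemma 1 for $u^{(k)}$ and $\rho_k$.

Both $\lambda[t]$ and $\lambda[t+1]$ are within $3$ of $\mu[t+1]$. So (P2), (P4), and Lemma 3 give
$$
\Phi_k(\mu[t+1])-\Phi_k(\mu[t])\le u^{(k)}\cdot(x[t]-x^\circ[t]). \tag{5}
$$
By (a) and (P1), $0\le\Phi_k(\mu[t])=O(s_m)$. Sum (5) over the epoch, or an initial part of it, and combine with the weights $\alpha_k$. At most $\sqrt T+1$ epochs begin before $T$, so
$$
\sum_{t<T}u[t]\cdot(x[t]-x^\circ[t])\ge-O(s_m\sqrt T). \tag{6}
$$

Next, $\bar x[t+1]-\bar x[t]=(x[t]-\bar x[t])/(t+1)$. Assumption 1 therefore gives, for every $\xi\in[0,M]^E$,
$$
\begin{aligned}
(t+1)U(\bar x[t+1])-tU(\bar x[t])
&\ge U(\bar x[t])+\nabla U(\bar x[t])\cdot(x[t]-\bar x[t])-O\big(\tfrac1{t+1}\big)\\
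&\ge U(\xi)+u[t]\cdot(x[t]-\xi)-O\big(\tfrac1{\sqrt{t+1}}\big).
\end{aligned}
$$
The second line uses concavity and the bound $|\nabla U(\bar x[t])-u[t]|=O(1/\sqrt{t+1})$. Summing,
$$
TU(\bar x[T])\ge TU(\xi)+\sum_{t<T}u[t]\cdot(x[t]-x^\circ[t])+\sum_{t<T}u[t]\cdot(x^\circ[t]-\xi)-O(\sqrt T). \tag{7}
$$

Let $\xi$ be the limiting average of $x^\circ$. The partial sums of $x^\circ-\xi$ are $o(t)$. The bounded sequence $u[t]$ changes only at the times $k^2$, and then by $O(1/k)$. Summation by parts shows that the last sum in (7) is $o(T)$. Together with (6), this proves (b). ∎

*Proof of Proposition 3:* For the backlog, repeat the proof of Proposition 1(a) with $\tau[t]=V\nabla U(0)$ and $C^{(m+1)}=\max\{3,V|\nabla U(0)|\}$. Only the second term of (4) needs a new argument. Flow $e$ sends on $R$ only if $\sum_{l\in R}\pi_l[t]<\tau_e$. By (P4), this forces $\sum_{l\in R}\hat\pi_l\le0$. As $\hat\pi\ge0$, we get $\hat\pi\cdot y=0\le\hat\pi\cdot y^\circ$.

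For the utility, use Lemma 1 with $u=0$, $\rho=3$, the budgets as weights, and $\mu_j=(Q_j-Q_j^\circ)/b_j$. As in Lemma 3, the first and third terms of (4) are nonpositive, and the route chosen by flow $e$ is also cheapest under $\hat\pi$. By (P3), its price under $\hat\pi$ is within $C'=3L(\Gamma+1)$ of $q_e[t]$.

Let $\varsigma$ be the modulus of strong concavity. Then (2) gives
$$
q_e(x_e-x_e^\circ)\le V\big(U_e(x_e)-U_e(x_e^\circ)\big)-\tfrac12V\varsigma(x_e-x_e^\circ)^2 .
$$
Maximizing $C'|x_e-x_e^\circ|-\frac12V\varsigma(x_e-x_e^\circ)^2$ for each $e$, we obtain
$$
\Delta\Phi\le V\big(U(x[t])-U(x^\circ[t])\big)+\frac{EC'^2}{2V\varsigma}.
$$
Sum over $t$ and use (P1). ∎

## Appendix B: Proof of Proposition 2

Constants $C$ and $\gamma$ may change from line to line but do not depend on $D$ or $B$. Let $\mathcal F_t$ be the history before the arrivals of slot $t$. Write $\operatorname{av}X=\limsup_T\frac1T\sum_{t<T}\mathbb EX[t]$. Put $\epsilon=1/D$ in case (i), and $\epsilon=e^{-\gamma D}$ in cases (ii) and (iii).

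We use a standard drift bound (cf. [19]). Suppose $Y\ge0$ is adapted, $Y[0]\le h$, $|\Delta Y|\le C(\hat A[t]+1)$, and $\mathbb E[\Delta Y\mid\mathcal F_t]\le-\eta<0$ whenever $Y[t]\ge h$. Then, with constants independent of $h$,
$$
\operatorname{av}(Y-h)^+\le C,\qquad\mathbb E(Y[T]-h)^+\le C\sqrt T. \tag{8}
$$
Both follow because the drift of $((Y-h)^+)^2$ is at most $C-2\eta(Y-h)^+$.

If $\hat A$ has an exponential moment, then for small $\gamma$ the quantity $\mathbb Ee^{\gamma(Y-h)}$ is multiplied by at most $1-\gamma\eta/2$ per slot, up to an additive constant. Hence
$$
\sup_t\mathbb Ee^{\gamma(Y[t]-h)}\le C. \tag{9}
$$

*Step 1: Backlogs.* The difference $p_l-w_l$ is nonnegative and grows by at most $y_l$ per slot. Also, $y_l[t]>0$ requires $p_l[t]<\bar\tau B$. Hence $p_l-w_l\le(\bar\tau+1)B$.

The inelastic price of link $l$ is $w_l(1/D+1/B)+(p_l-w_l)/B$. So the chosen route minimizes $\sum_{l\in R}w_l$ up to an error $CD$. Comparison with the split in Assumption 3 gives, for some $\eta>0$,
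$$
\mathbb E[w\cdot(z-c)\mid\mathcal F_t]\le-\eta\|w\|_2+CD .
$$
Moreover,
$$
\|w[t+1]\|_2\le\|w\|_2+\frac{w\cdot(z-c)+\frac12\|z-c\|_2^2}{\|w\|_2}. \tag{10}
$$
Thus $\|w\|_2$ has drift at most $-\eta/2$ above a level $C_1D$, where $C_1\ge1$. Now (8) gives the mean backlog bound and $\mathbb Ep_l[T]=o(T)$. With $W=\|w\|_2/D$, (8) and (9) also give
$$
\operatorname{av}\big[(1+W)\mathbf 1\{W>2C_1\}\big]\le C\epsilon. \tag{11}
$$

*Step 2: Comparison.* Take a causal comparison policy, and clip its counters at their budgets after each slot. Let $o[t]\le C(\hat A[t]+1)$ be the total amount removed. Clipping adds at most $|\hat\lambda|\,o[t]$ to the right side of (4). By (P3) and Step 1, $|\hat\lambda|\le C(1+W[t]+\hat A[t]/D)$.

If $\hat A[t]\le D$, the proof of (5) applies with this extra term. Otherwise, (P2) gives $\Delta\Phi_k\le C|\hat\lambda|\hat A[t]$. In both cases,
$$
\Delta\Phi_k\le u^{(k)}\cdot(x-x^\circ)+C(1+W)G,\qquad G=o+\frac{\hat A^2}D\mathbf 1\{\hat A>D\}.
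$$

Choose $C_2$ so that $\Phi_k\le C_2B$ whenever $W\le2C_1$, and put $\Psi_k=\min\{\Phi_k,C_2B\}$. The last inequality holds for $\Psi_k$ after adding $C\mathbf 1\{W>2C_1\}$ to its right side. This is because $\Delta\Psi_k\le0$ whenever $\Phi_k>C_2B$.

Since $\mathbb E[G\mid\mathcal F_t]\le C$, (11) gives $\operatorname{av}[(1+W)G]\le C(\epsilon+\operatorname{av}o)$. Sum over epochs as in (6), using $0\le\Psi_k\le C_2B$, and apply (7) with $\xi=x^*$. We obtain
$$
\mathcal G\le C(\epsilon+\operatorname{av}o)+\limsup_T\frac1T\Big|\mathbb E\sum_{t<T}u[t]\cdot(x^\circ[t]-x^*)\Big|. \tag{12}
$$

*Step 3: Cases (i) and (ii).* Let the comparison policy use the optimal elastic route rates and split the arrivals in the optimal proportions. The last term of (12) then vanishes.

A counter $Y$ with budget $b_j$ has a net input $X$ of nonpositive mean. Its clipped amount $o_j$ satisfies
$$
Y[t+1]^2+2b_jo_j[t]\le(Y[t]+X[t])^2 .
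$$
Hence $\operatorname{av}o_j\le C/b_j$, which proves (i).

If $X$ has negative mean and an exponential moment, apply (9) with $h=\max_lc_l$. Since $o_j\le(Y+|X|-b_j)^+$, we get $\operatorname{av}o_j\le Ce^{-\gamma b_j}$. Using this for the counters $w_l^\circ$ proves (ii).

*Step 4: Case (iii).* Full row rank implies that every link carries an elastic flow, so $z^*<c$. It also provides vectors $g^l\in\mathbb R^E$ that change the elastic load of link $l$ by one and leave all other links unchanged.

Call $l$ tight if $y_l^*+z_l^*=c_l$. Keep the inelastic split of Step 3, start the tight counters at $p_l^\circ[0]=B/2$, and use
$$
x^\circ[t]=x^*+\delta\sum_{l\text{ tight}}\chi_l[t]g^l .
$$
Here $\chi_l[t]=1$ if $p_l^\circ[t]<B/2$, and $\chi_l[t]=-1$ otherwise. For a small constant $\delta>0$, these rates lie in $[0,M]^E$. The counters other than the tight $p_l^\circ$ have net input of negative mean, and Step 3 covers them.

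On a tight link, the net input is $X_l=\delta\chi_l+z_l^\circ-z_l^*$. As in (10), $Y=|p_l^\circ-B/2|$ has negative drift above a constant level. The boundary correction $\beta_l=\Delta p_l^\circ-X_l$ satisfies $|\beta_l|\le(Y+|X_l|-B/2)^+$. By (9), $\mathbb E|\beta_l|\le Ce^{-\gamma B}$. Thus $\operatorname{av}o\le Ce^{-\gamma D}$.

Finally, $\delta\chi_l=\Delta p_l^\circ-(z_l^\circ-z_l^*)-\beta_l$, and $u[t]$ is fixed at the start of its epoch. An epoch of length $T'$ therefore contributes $O(B+T'e^{-\gamma B})$ to the expectation in (12). This proves (iii).

*Step 5: Rates.* Since $\mathbb Ep_l[T]=o(T)$, every limit point of the expected average route rates is feasible for the fluid problem. Hence $\limsup_T\nabla U(x^*)\cdot(\mathbb E\bar x[T]-x^*)\le0$. Strong concavity then gives $\limsup_T\mathbb E|\bar x[T]-x^*|^2\le C\mathcal G$. ∎

## Appendix C: Proof of Proposition 5

*Step 1: The network.* Take a chain of $m+1$ stages. Stage $j$ consists of three parallel links $j^+$, $j^-$, and $j^0$. The links $j^\pm$ with $j\le m$ have capacity 1, and all other links have capacity 2. The elastic flow uses only $(m+1)^-$, and $M=3$.

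For each $g\in\{0,\pm1\}^{m+1}$ there is an inelastic flow with two routes. At stage $j$, the first route takes the link with the sign of $g_j$, and the second takes the link with the opposite sign. Both take $j^0$ if $g_j=0$.

In a slot of *type* $g$, this flow generates two packets. In addition, single-link inelastic flows put one packet on each of $j^\pm$ for every $j$ with $g_j=0$. If a policy sends $1+\sigma$ packets on the first route, where $|\sigma|\le1$, the inelastic load of $j^\pm$ is $1\pm\sigma g_j$.

Let $Y[t]=\sum_{s<t}\sigma[s]g[s]$. For $j\le m$, the backlogs of $j^+$ and $j^-$ are the distances of $Y_j$ from its running minimum and maximum. Both are at most the range of $Y_j$, and the larger is at least $|Y_j|$. No other link ever holds inelastic backlog.

The total elastic injection before time $T$ is at most $T+Y_{m+1}[T]+p_{(m+1)^-}[T]$. Filling the residual capacity attains this amount with zero backlog.

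*Step 2: Blocks.* Let $r$ be a large integer, to be fixed below. Define
$$
J_1=1,\quad J_{k+1}=J_k^2+J_k,\qquad T_1=2m+4,\quad T_{k+1}=2rT_k,\qquad\beta_1=1,\quad\beta_{k+1}=\frac{\beta_k}{2J_k}.
$$
Then $J_m\ge2^{2^{m-2}}$.

A *level-$k$ vector* is a vector $g\in\mathbb Z^{m+1}$ with $g_1=\dots=g_{k-1}=0$ and $|g|\le J_k$. We assign to it a *block* of $T_k$ slots. At level 1, all the slots have type $g$. A level-$(k+1)$ vector can be written coordinate by coordinate as
$$
g=J_kg'-g'',\qquad g'_k=1,\quad g''_k=J_k,
$$
where $g'$ and $g''$ are level-$k$ vectors. Its block repeats the pair of blocks for $g'$ and $g''$ a total of $r$ times. For $k\le m$, blocks have the following two properties.

*(A) Let $|\theta|\le\beta_kT_k$. Some routing of the level-$k$ block for $g$ changes $Y$ by $\theta g$. If the $Y_j$ with $j<k$ start at zero, this routing keeps $|Y_j|\le T_j$ for those $j$.*

This is clear at level 1. At level $k+1$, use the amplitude $J_k\theta/r$ in each $g'$ block and $-\theta/r$ in each $g''$ block. Each pair changes $Y$ by $(\theta/r)g$, so it returns $Y_k$ to zero. Since $Y_k$ moves by at most one per slot, $|Y_k|\le T_k$.

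*(B) Suppose a policy keeps $|Y_j|\le2CT_j$ for all $j<m$. Let $\lambda\in\mathbb R^{m+1}$ vanish in the coordinates below $k$ and satisfy $\lambda\cdot g=0$. Over a level-$k$ block for $g$,*
$$
|\lambda\cdot\Delta Y|\le\delta_k|\lambda|T_k,\qquad\text{where }\delta_1=0,\quad\delta_{k+1}=(m+1)J_k(\delta_k+2C/r).
$$

Again level 1 is clear. At level $k+1$, let $\lambda'=\lambda-(\lambda\cdot g')\mathbf e_k$, where $\mathbf e_k$ is the $k$th unit vector. Then $\lambda'\cdot g'=0$ and $\lambda'\cdot g=0$, so $\lambda'\cdot g''=0$. Also, $|\lambda'|\le(m+1)J_k|\lambda|$. Applying the induction hypothesis to all $2r$ sub-blocks gives
$$
|\lambda\cdot\Delta Y|\le|\lambda'\cdot\Delta Y|+|\lambda'_k|\,|\Delta Y_k|\le|\lambda'|(\delta_kT_{k+1}+4CT_k)\le\delta_{k+1}|\lambda|T_{k+1}.
$$

Note that $\delta_m\to0$ as $r\to\infty$, while $\beta_m$ and $J_m$ do not depend on $r$.

*Step 3: Budgets and arrivals.* Take $r\ge1/\beta_m$ and put $H=r\beta_mT_m\ge T_m$. Give the queues of $j^\pm$ the budget $2T_j$ for $j<m$, and the budget $3H$ for $j=m$. Give all other queues the budget $2T_1$. At most $2m+4$ packets arrive per slot, so Assumption 2 holds.

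Write $J=J_m$. Let $k_0,k_1,\dots$ be the random walk on $\{0,\dots,J\}$ that attempts a step of $\pm1$ with equal probabilities and stays in place when blocked. Start it in its stationary distribution, which is uniform. Phase $i$ consists of $r$ level-$m$ blocks for the vector $\mathbf e_m+k_i\mathbf e_{m+1}$. Let $Y^i$ be the value of $Y_m$ at the start of phase $i$.

If a policy meets $Cb$, apply (B) with $\lambda=\mathbf e_{m+1}-k_i\mathbf e_m$ and sum by parts. After $I$ phases,
$$
Y_{m+1}\le\sum_{i=1}^{I-1}Y^i(k_{i-1}-k_i)+I\,\frac{\delta_mJH}{\beta_m}+O(1). \tag{13}
$$

*Step 4: Comparison.* A clairvoyant policy chooses $Y^0=0$ and $Y^i=H\,\mathbf 1\{k_i<k_{i-1}\}$. It realizes these values by (A), spreading each change evenly over the $r$ blocks of a phase, and it fills the elastic link. Then $|Y_j|\le T_j$ for $j<m$, and $-T_m\le Y_m\le H+T_m$. So the policy meets $b$.

For this policy, $Y_{m+1}$ equals the sum in (13) up to $O(1)$. By the ergodic theorem, its average gain in $Y_{m+1}$ per phase converges almost surely to
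$$
H\cdot\frac{J}{2(J+1)} .
$$

A causal policy fixes $Y^i$ before it sees $k_i$. The conditional mean of $k_{i-1}-k_i$ is zero except at the two endpoints, where it is $\pm\frac12$. If the policy meets $Cb$, then $|Y^i|\le3CH$. By (13), its expected gain per phase is asymptotically at most
$$
H\Big(\frac{3C}{J+1}+\frac{\delta_mJ}{\beta_m}\Big).
$$
Since $C<J/6$, this is strictly smaller than the clairvoyant gain once $r$ is large.

By Step 1 and Fatou's lemma, $\mathbb E\liminf_T\bar x[T]$ is then strictly below the limiting rate of the clairvoyant policy. Hence Proposition 1(b) fails on some arrival sequence. ∎

## References

[1] R. Li, A. Eryilmaz, L. Ying, and N. B. Shroff, "A unified approach to optimizing performance in networks serving heterogeneous flows," *IEEE/ACM Trans. Netw.*, vol. 19, no. 1, 2011.

[2] M. J. Neely, E. Modiano, and C. Li, "Fairness and optimal stochastic control for heterogeneous networks," in *Proc. IEEE INFOCOM*, 2005.

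[3] A. Stolyar, "Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm," *Queueing Syst.*, vol. 50, no. 4, 2005.

[4] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 8, 2006.

[5] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[6] H. Yu and M. J. Neely, "A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths," arXiv:1701.04519.

[7] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proc. IEEE CDC*, 2010.

[8] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672.

[9] B. Awerbuch, A. Brinkmann, and C. Scheideler, "Anycasting in adversarial systems: Routing and admission control," in *Proc. ICALP*, 2003.

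[10] B. Awerbuch, P. Berenbrink, A. Brinkmann, and C. Scheideler, "Simple routing strategies for adversarial systems," in *Proc. IEEE FOCS*, 2001.

[11] M. Andrews, K. Jung, and A. Stolyar, "Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads," in *Proc. ACM STOC*, 2007.

[12] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the max-weight policy, with applications to state space collapse," arXiv:1810.09180.

[13] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[14] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, "Convex dynamics and applications," arXiv:math/0402115.

[15] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342.

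[16] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[17] D. Gamarnik, "Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks," *SIAM J. Comput.*, vol. 32, 2003.

[18] C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota, and A. Levin, "Tight lower bounds for block-structured integer programs," in *Proc. IPCO*, 2024.

[19] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
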